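# Evaluating Width-$k$ CNFs with Polynomial Savings over Quantum Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximate degree and quantum query complexity of width-$k$ CNF formulas over $\{0,1\}^n$. The best previous upper bound on both is $O(n^{k/(k+1)})$. It comes from a walk on the Johnson graph, and it drives the recent algorithm of Chen, Fatehpuria, Patel and Servedio for learning depth-three circuits. The walk works over any alphabet, and over large alphabets it is an optimal quantum algorithm.

We show that for Boolean variables this bound is not optimal at any constant width $k\ge2$. Every width-2 CNF can be evaluated with
$$\tilde O(n^{9/14})$$
quantum queries. This improves the $O(n^{2/3})$ bound of Magniez, Santha and Szegedy for graph collision on arbitrary graphs. For each constant $k\ge3$ we lower the exponent $k/(k+1)$ by a positive constant. The same bounds hold for approximate degree, and they give faster mistake-bound algorithms for learning depth-three circuits of bounded bottom fan-in.

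Our algorithms first learn which parts of each clause are unlikely to be falsified, and then search those parts first. When this cannot be learned cheaply, the formula contains dense clusters that can be checked directly.

## 1 Introduction

Low-degree approximating polynomials are among the few general tools for learning Boolean functions without distributional assumptions. Many of the best constructions come from quantum algorithms, since a $T$-query algorithm yields an approximating polynomial of degree $2T$ [BBC+01].

Bounded-width CNFs are a central example. For constant $k$, a quantum walk evaluates any width-$k$ CNF with $O(n^{k/(k+1)})$ queries [Amb07, CE05], and Sherstov [She20] constructed polynomials of this degree directly. Chen, Fatehpuria, Patel and Servedio [CFPS26] recently removed the dependence of the leading constant on $k$. They used the resulting polynomials to learn polynomial-size depth-three circuits in time $2^{n-\Omega(n)}$.

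The degree bound of [CFPS26] never uses the fact that the variables are bits. Indeed, their strongest result reruns the construction with whole blocks of bits in place of variables. In that generality there are matching lower bounds. Over large alphabets, element distinctness has approximate degree $\Omega(n^{2/3})$ [AS04], and $k$-sum needs $\Omega(n^{k/(k+1)})$ quantum queries [BŠ13]. For Boolean CNFs, the optimal exponent is known to tend to $1$ as the width grows [She22]. This suggests the following question.

> Is there any width $k\ge 2$ at which $k/(k+1)$ is the right exponent for Boolean variables?

**Prior work: graph collision.** Width two is equivalent to the *graph collision* problem. A graph on $[n]$ is known, a set $x\subseteq[n]$ is available through queries, and we must decide whether $x$ contains an edge. Magniez, Santha and Szegedy [MSS07] introduced the problem and solved it with $O(n^{2/3})$ queries. The best known lower bound is $\Omega(\sqrt n)$.

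Better algorithms are known for special graphs. These include graphs with few non-edges [JKM12], small independence number [Bel12b] or small treewidth [ABI+13], and graphs whose independent sets have small total degree [GI12]. To our knowledge, the exponent $2/3$ has not been improved for general graphs, either for quantum queries or for approximate degree.

### 1.1 Our main result: a smaller exponent at every width

We answer the question in the negative. Define
$$e_2=\frac9{14},\qquad e_k=\frac{k}{k+1}-(22k)^{-(k+1)}\quad\text{for }k\ge3 .$$

**Theorem 1.1.** *For every constant $k\ge2$, every width-$k$ CNF or DNF over $\{0,1\}^n$ has bounded-error quantum query complexity and approximate degree $\tilde O(n^{e_k})$. In particular, graph collision on any $n$-vertex graph can be solved with $\tilde O(n^{9/14})$ quantum queries.*

**Corollary 1.2.** *For every constant $k\ge2$, polynomial-size depth-three circuits of bottom fan-in $k$ can be learned in the online mistake-bound model in time $2^{\tilde O(n^{e_k})}$. In the same time, width-$k$ CNFs can be agnostically learned under any distribution to excess error $1/\mathrm{poly}(n)$.*

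The polynomials of [She20, CFPS26] give these results with $k/(k+1)$ in place of $e_k$.

**Remark 1.3.** We prove the case $k=2$ in Section 5 and the case $k\ge3$ in Section 6. We do not claim that our exponents are optimal. The gain for $k\ge3$ is very small and disappears at logarithmic width, so it does not improve the savings of [CFPS26] for unrestricted bottom fan-in. Our quantum bounds count only queries. The learning algorithms need only the existence of the polynomials.

**The central tool: learning where to search.** We express the final search as a connectivity test in a network. The network is correct on every input, but the cost of the test depends on the input. A preliminary phase makes a few queries and chooses a network that is cheap for the input at hand.

**Width two.** We orient each edge away from the endpoint that is less likely to lie in $x$. If the orientation is expensive, independence of $x$ forces correlations between vertices that have common neighbors. After dense clusters are removed, a small random sample eliminates these correlations.

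**Larger widths.** We split the clauses into groups that share a common part, and estimate how often the other parts are falsified. A matrix inequality from the theory of locally decodable codes lets us do this for groups that are too small for direct sampling.

## 2 Technical Overview

### 2.1 Networks with input-dependent cost

Evaluating a CNF amounts to deciding whether $x$ is independent in a known hypergraph. A network of cost $W$ decides this with $O(\sqrt W)$ queries, and costs add when edge sets are combined. Grover search over $m$ edges has cost $m$. For an oriented graph, we need only pay for the vertices and for the edges whose tail is in $x$. The Johnson-graph walk also becomes cheaper when each edge contains a set from a short list, few of whose entries lie in $x$.

### 2.2 Width two: $\tilde O(n^{9/14})$ queries

By the minimax theorem, we may assume a known distribution on independent sets. Suppose that the graph has degree $\Delta$ and that each vertex is present with probability $\alpha$. An orientation then costs $\alpha n\Delta$, and we want to reduce this to $D^2$ using $D$ queries.

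Grover search reads $D/\sqrt\alpha$ random vertices within this budget. This step uses the Boolean alphabet, since it pays mainly for the ones. Every vertex found in $x$ rules out its neighbors, as in the container method [KW82]. The cost drops to about $n^2\sqrt\alpha/D$. For $D=n^{9/14}$, this suffices when $\alpha\le n^{-1/7}$.

For larger $\alpha$, consider the number $N_v$ of present neighbors of $v$. Its mean is $\alpha\Delta$, yet it vanishes whenever $v$ is present, so its variance is large. On the other hand, $\sum_v\mathrm{Var}(N_v)$ is a sum of covariances weighted by codegrees. If many codegrees are large, we find a dense cluster and give it a cheap network of its own. Once no clusters remain, conditioning on a random sample makes the weighted sum too small. Hence the marginals must have changed, and the orientation has become cheaper.

### 2.3 Larger widths: beating the exponent $k/(k+1)$

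Let $t=n^{1/(k+1)}$, so that the walk uses $t^k=n/t$ queries. We partition most edges into groups, each consisting of a common *heart* and many *petals*. If $x$ contains many petals of a group, it cannot contain the heart. Otherwise a typical petal is absent. An estimate of the fraction of present petals therefore identifies a proper subset of each edge that is usually absent. Repeating this produces a short list of mostly absent sets, which speeds up the walk.

Reading a $1/t$ fraction of the variables gives useful estimates for groups with about $t^p$ petals of size $p$. This reproduces the exponent $k/(k+1)$, so we need to handle smaller groups. For $p\ge2$ we show that about $t^{p-1}$ petals suffice. For $p=1$ we again remove clusters, after which $t^{2/3}$ petals suffice.

## 3 Preliminaries

Throughout, $k$ is constant and $n$ is sufficiently large. Hidden constants may depend on $k$, and $\tilde O$ hides powers of $\log n$.

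### 3.1 CNFs as hypergraphs

We identify $x\in\{0,1\}^n$ with a subset of $[n]$. A set is *present* if it is contained in $x$. We call $x$ *independent* in a hypergraph $\mathcal E$ if no edge is present.

Given a width-$k$ CNF, take one vertex for each literal, present when that literal is true. For each clause, take the edge formed by the negations of its literals. Pad the edges to size exactly $k$ using $k$ dummy vertices that are always present. The CNF is satisfied exactly when the present vertices are independent. By this reduction and [BBC+01], it suffices to bound the quantum query complexity of testing independence in a known $k$-uniform hypergraph on $[n]$. DNFs follow by negation.

### 3.2 Networks

A *network for $\mathcal E$* is a finite undirected multigraph with a source and a sink. Each of its *wires* has a positive weight, viewed as a conductance, and is labeled by a Boolean function of at most $k$ bits of $x$. A wire is *open* if its label is true. We require that:

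1. If $x$ contains an edge of $\mathcal E$, the effective resistance from source to sink through the open wires is at most $1$.
2. If $x$ is independent, some source–sink cut contains no open wire.

For independent $x$, the *cost* of the network on $x$ is the least total weight of such a cut. We use the span-program algorithm for connectivity in the following form.

**Theorem 3.1** ([BR12, JJKP18])**.** *Given a network for $\mathcal E$ and $W\ge1$, there is a quantum algorithm making $O(\sqrt W)$ queries with the following guarantee. If $x$ contains an edge, or if $x$ is independent and has cost at most $W$, it decides which is the case with probability at least $0.99$.*

The bound in [JJKP18] is stated in terms of effective capacitance, which is at most our cost.

### 3.3 Probes

A *probe* of a set $R$ returns $x\cap R$ and is *charged* $\sqrt{|R|(|x\cap R|+1)}$. Repeated Grover search [BBHT98] implements a probe so that, except with probability $n^{-2}$, the answer is correct and the number of queries is $\tilde O(\text{charge})$. A classical query is a probe of constant charge.

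### 3.4 Concentration

Let $\xi_1,\xi_2,\dots$ be independent uniform signs.

**Lemma 3.2** (Matrix Khintchine inequality; see [Tro15])**.** *For real symmetric $n\times n$ matrices $X_i$,*
$$\mathbb E\Big\|\sum_i\xi_iX_i\Big\|\le\sqrt{2\ln(2n)\,\Big\|\sum_iX_i^2\Big\|}.$$

**Lemma 3.3** (Least squares; see [BM02])**.** *Let $\mathcal H$ be a finite class of $[0,1]$-valued functions such that $\mathbb E_\xi\max_{f\in\mathcal H}\frac1s\sum_i\xi_if(g_i)\le\zeta$ for all $g_1,\dots,g_s$. Draw $s$ independent examples $(g,Y)$ with $Y\in[0,1]$ and $\mathbb E[Y\mid g]=f^*(g)$, where $f^*\in\mathcal H$. With probability at least $1-1/n$, the minimizer $\hat f\in\mathcal H$ of the empirical squared loss satisfies*
$$\mathbb E_g(\hat f(g)-f^*(g))^2=O\big(\zeta+\sqrt{\log n/s}\big).$$

## 4 Networks for Width-$k$ CNFs

We start with three simple constructions. The third is a version of the algorithm of [GI12].

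**Lemma 4.1.**

*(a) Networks for $\mathcal E_1,\dots,\mathcal E_r$ give a network for their union whose cost is at most the sum of their costs.*

*(b) Every $\mathcal E$ has a network of cost $|\mathcal E|$.*

*(c) Every oriented graph has a network of cost at most $2n+2\sum_{u\in x}\mathrm{outdeg}(u)$.*

*Proof.* For (a), identify all the sources and all the sinks. For (b), use one unit-weight wire from source to sink for each edge. For (c), join the source to a node $u$ by a wire labeled $x_u$. For each edge $u\to v$, join $u$ to the sink by a wire labeled $x_v$. Give every wire weight $2$, and cut around the source together with the nodes $u\in x$. ∎

The next construction is the Johnson-graph walk written as a learning graph [Bel12a], combined with the sparse loading of [CLM20].

**Lemma 4.2.** *Take two lists of lengths $M,b\le\mathrm{poly}(n)$, whose entries are sets of at most $k$ vertices. Suppose every edge of $\mathcal E$ is the union of one entry of the first list and $r$ distinct entries of the second, where $1\le r\le k$. Let $L(x)$ be the number of present entries in the first list. For all $\pi,\tau\in(0,1]$, there is a network for $\mathcal E$ of cost*
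$$\tilde O\Big(\pi^2M\,L(x)+M+\tau^2b^2+\frac{b}{\pi\tau^{r-1}}\Big).$$
*For $r=1$, taking $\tau=1/b$ gives cost $\tilde O(\pi^2M\,L(x)+M+b/\pi)$.*

*Proof.* By halving the rates, assume $\pi,\tau\le1/2$. Sample sets $S$ and $R$ of positions in the two lists, including each position independently with probability $\pi$ and $\tau$ respectively. Let $\omega(S,R)$ be the probability of the pair.

There is a *main node* for each pair $(S,R)$ and each assignment of answers, present or absent, to its positions. Every wire extends a partial assignment by one answer and is open when that answer is correct. There are two kinds of wires.

- For each $(S,R)$, a separate decision tree leads from the source to the corresponding main nodes, reading $S$ and then $R$. While reading $S$, an "absent" wire has weight $|S|$, and a wire reporting the $i$th present entry has weight $i$. While reading $R$, all wires have weight $|R|$. These weights are then multiplied by $\omega(S,R)$.
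- From a main node over $(S,R)$, wires of weight $\omega(S,R)$ add one position to $S$. Wires of weight $\omega(S,R)/(\pi\tau^{r-1})$ add one position to $R$.

Merge into the sink all main nodes whose answers certify that an edge is present.

Suppose an edge is present, and fix $r+1$ positions whose entries form it. For each $(S,R)$ avoiding these positions, follow its tree, add the position in the first list, and then add the other $r$ in a fixed order. Each of the last $r+1$ wires has weight at least $\omega(S,R)$, so this path has resistance $O(\log n)/\omega(S,R)$. The paths share no wires, because deleting the fixed positions recovers $(S,R)$. Their values of $\omega$ sum to at least $2^{-r-1}$. The effective resistance is therefore $O(\log n)$, and multiplying all weights by $O(\log n)$ makes it at most $1$.

If $x$ is independent, cut around the nodes whose answers agree with $x$. Every crossing wire leaves such a node with a wrong answer, so it is not open. Before rescaling, the cut has weight at most
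$$\mathbb E_{S,R}\big[2|S|(L_S+1)+|R|^2\big]+M+\frac b{\pi\tau^{r-1}},$$
where $L_S$ counts the present entries in $S$. Finally, $\mathbb E[|S|(L_S+1)]\le\pi^2M\,L(x)+2M$ and $\mathbb E|R|^2\le\tau^2b^2+b$. ∎

It remains to choose a network that suits the input.

**Lemma 4.3.** *Let $1\le D\le n$. Suppose that for every distribution $\mu$ on independent sets, some adaptive randomized procedure makes probes and then either gives up or outputs a network for $\mathcal E$. Suppose that with probability at least $0.9$, over $x\sim\mu$ and its coins, it is charged at most $D$ and outputs a network of cost at most $D^2$ on $x$. Then independence in $\mathcal E$ can be decided with $\tilde O(D)$ quantum queries in the worst case.*

*Proof.* Fix any distribution on inputs that gives independent sets positive probability, and let $\mu$ be its conditioning on them. Simulate the procedure with a budget of $\tilde O(D)$ queries. Answer "not independent" if it gives up, exceeds the budget, or sees an outcome that is impossible under $\mu$. Otherwise apply Theorem 3.1 with $W=D^2$.

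If $x$ contains an edge, the answer is correct with probability at least $0.99$, whichever network was chosen. For $x\sim\mu$ it is correct with probability at least $0.88$. Distributions with no independent sets are trivial. So every input distribution admits an algorithm with error at most $0.12$. Algorithms with a given query budget are closed under random mixtures, and the minimax theorem completes the proof. ∎

## 5 Width Two in $\tilde O(n^{9/14})$ Queries

### 5.1 Overview of the algorithm and its analysis

Fix a graph on $[n]$ and a distribution $\mu$ on its independent sets, and let $D=n^{9/14}$. The procedure maintains the set $E'$ of edges that have not yet been given a network. Let $p_u$ be the probability that $u\in x$, conditioned on everything seen so far. We track the potential
$$\Phi=\sum_{uv\in E'}\min(p_u,p_v).$$

**Proposition 5.1.** *Suppose $\Phi>D^2\log^6n$. Then there is a round that makes one probe and assigns networks to some edges of $E'$, such that, conditioned on the past:*

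*(a) the expected charge is $O(D)$;*

*(b) the expected total cost of the new networks is $\tilde O(D^2)$;*

*(c) the expected new potential is at most $(1-\Omega(1/\log n))\,\Phi$.*

We prove this in the next four subsections.

### 5.2 Choosing a piece of the graph

Orient each edge of $E'$ away from an endpoint with the smaller value of $p$. Edges whose tail has $p_u\le n^{-2}$ contribute at most $1$ to $\Phi$. Divide the others into $O(\log n)$ classes according to the power of two $\alpha$ with $p_u\in(\alpha/2,\alpha]$.

Call the class that contributes most the *piece*. Let it have $m$ edges, and put $W=\alpha m$. The piece contributes between $W/2$ and $W$, so $W=\Omega(\Phi/\log n)$.

View the piece as a bipartite graph with tails on the left and heads on the right. Split vertices into copies so that all degrees are at most $\Delta=\lceil m/n\rceil$. A copy is present when its original is. Each side has at most $2n$ vertices. Let $A$ denote the left side, and set
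$$z=n^{1/7},\qquad\theta=W/D^2,\qquad\kappa=\sqrt{\alpha z},\qquad s=\lceil D/\sqrt\alpha\rceil,\qquad\gamma=D^2/m .$$
Then $\theta\ge\log^4n$, and
$$W=n\theta z^2,\qquad\alpha=\frac{\kappa^2}z,\qquad\frac ns\le\kappa z^2,\qquad\gamma=\frac{\kappa^2}{\theta z},\qquad\Delta\le\frac{2\theta z^3}{\kappa^2}.\tag{1}$$

The round will probe at most $s$ random vertices of $A$. Since $\alpha\ge D^2/n^2$, we have $\alpha s\ge1$. The expected charge is therefore at most $\sqrt{s(\alpha s+1)}=O(D)$, which gives (a).

Let $q_u$ be the marginals after the probe. Let $\Psi$ be the sum of $\min(q_u,q_v)$ over the edges of the piece that remain in $E'$. Since $\mathbb Eq_u=p_u$ and the minimum is concave, the other edges' contribution does not increase in expectation. To prove (c), it suffices to show
$$\mathbb E\Psi\le W/4.\tag{2}$$

**The sparse case.** Suppose $\kappa\le\theta/16$. Probe $s$ independent uniform vertices of $A$, and assign no networks. Let $N_v$ be the number of present neighbors of a right vertex $v$. If the probe finds one of them, then $q_v=0$. Otherwise the edges at $v$ contribute at most the conditional expectation of $N_v$. Hence
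$$\mathbb E\Psi\le\sum_v\mathbb E\big[N_ve^{-sN_v/|A|}\big]\le\frac{4n^2}{s}\le4n\kappa z^2\le W/4 .$$

From now on we assume $\kappa>\theta/16$. In particular, $\kappa\ge1$.

### 5.3 Removing dense clusters

For $u,u'\in A$, let $B_{uu'}$ be their number of common neighbors, so that $B_{uu}$ is the degree of $u$. Put $h_1=\theta z^2/\kappa$.

**Lemma 5.2.** *Without making queries, we can remove edges from the piece and give them networks of expected total cost $\tilde O(D^2)$, so that in the remaining graph every $u\in A$ satisfies*
$$\sum_{u':B_{uu'}\ge h_1}B_{uu'}\le S_1=O\Big(\frac{\theta^2z^4\log n}{\kappa^4}\Big),\qquad\sum_{u'}B_{uu'}^2\le S_2=O\Big(\frac{\theta^{7/2}z^7}{\kappa^6}\Big).$$

*Proof.* For $h\ge1/\gamma$, define
$$f(h)=\frac{\Delta}{\gamma h}+\frac{\alpha\Delta^2}{(\gamma h)^3}.$$
Suppose that for some $u$ and some $h\ge1/\gamma$, the set $T=\{u':B_{uu'}\ge h\}$ has at least $f(h)$ elements. Remove all edges between $T$ and the neighborhood of $u$. There are at least $h|T|$ of them.

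Apply Lemma 4.2 to these edges, with $T$ as the first list, the neighborhood of $u$ as the second, and $\pi=\Delta/(\gamma h|T|)\le1$. Since $\mathbb EL(x)\le\alpha|T|$, the expected cost is
$$\tilde O\Big(\frac{\alpha\Delta^2}{(\gamma h)^2}+|T|+\gamma h|T|\Big)=\tilde O(\gamma h|T|).$$
Repeat for as long as possible, recomputing $B$ each time. We pay $\tilde O(\gamma)$ per removed edge, so the total is $\tilde O(\gamma m)=\tilde O(D^2)$.

At the end, each row of $B$ has fewer than $f(h)$ entries that are at least $h$, for every $h\ge1/\gamma$. Its entries are at most $\Delta$ and sum to at most $\Delta^2$. Summing over dyadic ranges gives, for each $h\ge1/\gamma$,
$$\sum_{u':B_{uu'}\ge h}B_{uu'}=O\Big(\frac{\Delta\log n}\gamma+\frac{\alpha\Delta^2}{\gamma^3h^2}\Big),\qquad\sum_{u'}B_{uu'}^2=O\Big(h\Delta^2+\frac{\Delta^2}\gamma+\frac{\alpha\Delta^2}{\gamma^3h}\Big).$$

Use the first bound with $h=h_1$, which is allowed because $\gamma h_1=\kappa z\ge1$. By (1), its terms are $O(\theta^2z^4\log n/\kappa^4)$ and $O(\theta^3z^4/\kappa^6)$. The first dominates because $\theta<16\kappa$.

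Use the second bound with $h=\sqrt{\alpha/\gamma^3}=\theta^{3/2}z/\kappa^2$, for which $\gamma h=\sqrt\theta\ge1$. All three terms are then $O(h\Delta^2)=O(\theta^{7/2}z^7/\kappa^6)$. ∎

This proves part (b) of Proposition 5.1.

### 5.4 Reducing correlations by sampling

Choose $r$ uniformly from $\{0,\dots,s-1\}$, and probe independent uniform vertices $u_1,\dots,u_r$ of $A$. Let $I_{uu'}$ be the mutual information, in nats, between $x_u$ and $x_{u'}$ under the resulting conditional distribution. Let $\mathcal I=\sum_{u,u'\in A}I_{uu'}$. The next bound is the pinning lemma of [Mon08, RT12], keeping track of the small marginals.

**Lemma 5.3.** $\mathbb E\,\mathcal I=O(n\kappa^3z\log n)$.

*Proof.* Fix $u'$. For every sequence $u_1,\dots,u_s$, the chain rule gives
$$\sum_{r=0}^{s-1}I(x_{u'};x_{u_{r+1}}\mid x_{u_1},\dots,x_{u_r})\le H(x_{u'})\le\alpha\ln(e/\alpha).$$
Averaging over the sequence gives $\mathbb E\sum_uI_{uu'}=O(|A|\alpha\log n/s)$. Sum over $u'$ and use (1). ∎

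Relative entropy satisfies $\mathrm{KL}(P\|Q)\ge\sum_i(\sqrt{P_i}-\sqrt{Q_i})^2$. Keeping only the outcome $x_u=x_{u'}=1$ gives $\sqrt{\Pr[x_u=x_{u'}=1]}\le\sqrt{q_uq_{u'}}+\sqrt{I_{uu'}}$. Thus, after the probe,
$$\mathrm{Cov}(x_u,x_{u'})\le2\sqrt{q_uq_{u'}I_{uu'}}+I_{uu'}.\tag{3}$$

### 5.5 Bounding the new potential

Fix the outcome of the probe. Edges whose left endpoint has $q_u\le\alpha/8$ contribute at most $W/8$ to $\Psi$. For each power of two $\beta\in[\alpha/4,1]$, let $A_\beta=\{u\in A:q_u\in(\beta/2,\beta]\}$. Let $\Psi_\beta$ be the contribution of the remaining edges at $A_\beta$.

For a right vertex $v$, let $d_v$ be its number of neighbors in $A_\beta$, and now let $N_v$ count the present ones among them. The mean of $N_v$ is at least $\beta d_v/2$. Since $x$ is independent, $N_v=0$ whenever $v$ is present. Hence $\mathrm{Var}(N_v)\ge q_v\beta^2d_v^2/4$. By Cauchy–Schwarz,
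$$\Psi_\beta^2\le\Big(\sum_vd_v\sqrt{\beta q_v}\Big)^2\le\frac{8n}\beta\sum_v\mathrm{Var}(N_v)=\frac{8n}\beta\sum_{u,u'\in A_\beta}B_{uu'}\,\mathrm{Cov}(x_u,x_{u'}).$$

When $B_{uu'}\ge h_1$, bound the covariance by $\beta$. Otherwise use (3). Lemma 5.2 and Cauchy–Schwarz give
$$\Psi_\beta^2\le8n\Big(2nS_1+2\sqrt{2nS_2\,\mathcal I}+\frac{4h_1\mathcal I}{\alpha}\Big).$$

Now average over the probe. By Lemma 5.3, Jensen's inequality and (1),
$$\mathbb E\Psi_\beta^2=O(W^2\log n)\Big(\frac1{\kappa^4}+\frac1{\theta^{1/4}\kappa^{3/2}}+\frac1\theta\Big)=O\Big(\frac{W^2\log n}\theta\Big).$$
There are $O(\log n)$ values of $\beta$, and $\theta\ge\log^4n$. Therefore $\mathbb E\Psi\le W/8+O(W/\sqrt{\log n})$. This proves (2) and completes the proof of Proposition 5.1. ∎

### 5.6 Performance of the algorithm

Run rounds until $\Phi\le D^2\log^6n$. Initially $\Phi\le n^2$. By Proposition 5.1(c) and Markov's inequality, the procedure stops within $O(\log^2n)$ rounds with probability at least $0.99$. Give up if it does not.

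On stopping, orient each edge of $E'$ away from its less likely endpoint and apply Lemma 4.1(c). This network has conditional expected cost at most $2n+2\Phi=\tilde O(D^2)$. Combine it with the cluster networks using Lemma 4.1(a).

The expected total charge is $\tilde O(D)$, and the expected total cost is $\tilde O(D^2)$. Markov's inequality and Lemma 4.3 prove Theorem 1.1 for $k=2$.

## 6 Width $k$ in $n^{k/(k+1)-\Omega_k(1)}$ Queries

### 6.1 Overview of the algorithm and its analysis

Fix $k\ge3$. We use the parameters
$$t=n^{1/(k+1)},\qquad\eta_k=t^{-1/(100k)},\qquad\eta_j=\eta_{j+1}^{1/(22k)}\quad(1\le j<k),$$
$$\varepsilon=\eta_1,\qquad D=\varepsilon t^k,\qquad\lambda_j=\lceil t\eta_j^{-10}\rceil,\qquad M_j=2n\lambda_j^{j-1},$$
and the convention $\eta_{k+1}=0$. For $1\le j\le k$ they satisfy
$$\eta_k\le\eta_j\le\varepsilon,\qquad D^2\ge t^{2k-1/150},\qquad M_j=O\big(t^{k+j}\eta_j^{-10(j-1)}\big)=O\big(t^{k+j+1/10}\big).\tag{4}$$

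The algorithm applies the following proposition repeatedly.

**Proposition 6.1.** *Given $m>D^2$ edges, a randomized procedure making $\tilde O(D)$ classical queries outputs at least $m/\mathrm{polylog}(n)$ of them, together with a network for them. For every independent $x$, the network has cost $\tilde O(D^2)$ with probability $1-n^{-\Omega(1)}$.*

### 6.2 Hearts and petals

A *group* consists of sets $S\cup P$ with a common *heart* $S$ and distinct *petals* $P$ disjoint from $S$. The petals may intersect one another. We use a greedy decomposition of the kind found in [GKM22].

**Lemma 6.2.** *Let $\mathcal F$ be a family of $j$-subsets of $[n]$, where $j\ge2$, and let $\Delta,\lambda$ be positive integers. All but $n\Delta\lambda^{j-2}$ members of $\mathcal F$ can be partitioned into groups with the following properties. Each group has exactly $\Theta_p=\Delta\lambda^{p-1}$ petals of some size $p\in[1,j-1]$. A uniformly random petal $P$ of the group satisfies*
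$$\Pr[T\subseteq P]\le\lambda^{-\min(|T|,\,p-1)}\quad\text{for every set }T.\tag{5}$$

*Proof.* Choose the least $p\in[1,j-1]$ for which some $(j-p)$-set $S$ lies in at least $\Theta_p$ remaining members. Remove exactly $\Theta_p$ of them as a group, and repeat.

If $0<|T|<p$, minimality shows that $T$ lies in fewer than $\Theta_{p-|T|}$ petals. If $|T|=p$, it lies in at most one. This gives (5). When the process stops, every vertex lies in fewer than $\Theta_{j-1}$ remaining members. ∎

### 6.3 Estimating the fraction of present petals

Consider $N$ groups with the same petal size $p$. Let $P_g(x)$ be the number of present petals of group $g$, divided by $\Theta_p$. Call estimates $\hat P_g$ *$\zeta$-accurate* if
$$\frac1N\sum_g(\hat P_g-P_g(x))^2\le\zeta .$$

The next lemma uses random sampling for $p-2$ vertices of each petal. It treats the last two by the matrix Khintchine form of the lower bound for two-query locally decodable codes [KdW04]; see [AGKM23] for a closely related use.

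**Lemma 6.3.** *Suppose $p\ge2$, $\lambda\le n$, $0<\zeta<1$, and every group satisfies (5). Then $O(n\log n/(\lambda\zeta^3))$ classical queries give $\zeta$-accurate estimates with probability at least $1-1/n$.*

*Proof.* Let $s=\lceil n\log n/(\lambda\zeta^3)\rceil$. Draw $s$ examples, each by choosing a random group and testing whether a random petal of it is present. We apply Lemma 3.3 to the functions $g\mapsto P_g(y)$ for $y\in\{0,1\}^n$. After rescaling $\zeta$ by a constant, it suffices to prove, for all $g_1,\dots,g_s$, that
$$\mathbb E_\xi\max_y\sum_i\xi_iP_{g_i}(y)=O(\zeta s).\tag{6}$$

*Reduction to quadratic forms.* Split each petal as $P=F\cup\{u,v\}$ with $|F|=p-2$. Let $R$ contain each vertex independently with probability $1/\lambda$. For $\rho\subseteq R$, define
$$A_i^\rho=\mathbb E_{P\in g_i}\Big[\lambda^{p-2}\,\mathbf 1[F\subseteq\rho]\,\frac{e_ue_v^T+e_ve_u^T}2\Big],$$
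where $e_u,e_v$ are standard basis vectors. Then $P_{g_i}(y)=\mathbb E_R[y^TA_i^{y\cap R}y]$. So the left side of (6) is at most
$$\mathbb E_R\,\mathbb E_\xi\max_{\rho\subseteq R}\max_y\sum_i\xi_i\,y^TA_i^\rho y .$$

Let $d_i(v)$ be the row sums of $A_i^R$, and let $m_i=\sum_vd_i(v)$. By (5), two independent petals meet in exactly $a$ vertices with probability $O(\lambda^{-\min(a,p-1)})$. Their parts $F,F'$ then meet in at most $\min(a,p-1)$ vertices. If their distinguished pairs intersect, this bound improves by one. Consequently,
$$\mathbb E_R\,m_i^2=\mathbb E_{P,P'}\,\lambda^{|F\cap F'|}=O(1),\qquad\mathbb E_R\sum_vd_i(v)^2=O(1/\lambda).$$

Put $\phi=1/(\lambda\zeta)$. In each $A_i^\rho$, replace by zero the rows and columns with $d_i(v)>\phi$. This changes each quadratic form by at most $2\sum_vd_i(v)^2/\phi$, uniformly in $\rho$ and $y$. The expected total change is $O(\zeta s)$.

*A fixed choice of $\rho$.* Fix $R$ and $\rho$, and write $A_i$ for the truncated matrices. Let $Z_\rho=\max_y\sum_i\xi_iy^TA_iy$. Let $\Lambda$ be diagonal, with $\Lambda_{vv}=s/n+\sum_id_i(v)$. For every vector $w$, Cauchy–Schwarz in each row gives
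$$\sum_iw^TA_i\Lambda^{-1}A_iw\le\frac{\phi n}s\sum_i\sum_{v,u}(A_i)_{vu}w_u^2\le\frac{\phi n}s\,w^T\Lambda w .$$
Apply Lemma 3.2 to the matrices $\Lambda^{-1/2}A_i\Lambda^{-1/2}$. Since $y^T\Lambda y\le s+\sum_im_i$, we obtain
$$\mathbb E_\xi Z_\rho\le\Big(s+\sum_im_i\Big)\sqrt{\frac{2\phi n\ln(2n)}s}=O(\zeta)\Big(s+\sum_im_i\Big).$$

*The maximum over $\rho$.* Changing $\xi_i$ changes $Z_\rho$ by at most $2m_i$. By the bounded differences inequality, $Z_\rho$ is sub-Gaussian with variance proxy $\sum_im_i^2$. Hence
$$\mathbb E_\xi\max_\rho Z_\rho\le\max_\rho\mathbb E_\xi Z_\rho+\sqrt{2|R|\sum_im_i^2}.$$
Averaging over $R$ gives $O(\zeta s+\sqrt{sn/\lambda})=O(\zeta s)$. This proves (6). ∎

When $p=1$, we identify a group with the set of its petal vertices.

**Lemma 6.4.** *Consider $N$ subsets $g$ of a set of at most $2n$ variables, and let $P_g(x)=|x\cap g|/\Delta$. Suppose that*
$$\sum_{g'}|g\cap g'|^2\le hN\Delta^2/n\quad\text{for every }g.$$
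*Then $s=\lceil16nh/(\Delta^2\zeta^3)\rceil$ classical queries give $\zeta$-accurate estimates with probability at least $1-\zeta$.*

*Proof.* Let $a_g=\mathbf 1_g/\Delta$ and $\Gamma=\frac1N\sum_ga_ga_g^T$. The hypothesis gives $\|\Gamma\|_F^2\le h/(n\Delta^2)$. Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue at least $\zeta/(4n)$. Then $\mathrm{tr}(\Gamma\Pi)\le4h/(\zeta\Delta^2)$.

Query $s$ independent uniform coordinates, and rescale the answers to form an unbiased estimate $\hat x$ of $x$. Its covariance is at most $(2n/s)I$. Set $\hat P_g=\langle a_g,\Pi\hat x\rangle$. The mean squared error equals
$$x^T\Gamma(I-\Pi)x+(\hat x-x)^T\Gamma\Pi(\hat x-x).$$
The first term is at most $\zeta/2$. The second has expectation at most $(2n/s)\,\mathrm{tr}(\Gamma\Pi)\le\zeta^2/2$. Apply Markov's inequality. ∎

### 6.4 Finding a short list of mostly absent sets

*Proof of Proposition 6.1.* We maintain at least $m/\mathrm{polylog}(n)$ *active* edges. Each has a *key*, which is a subset of the edge, and all keys have the same size $j$. The invariant is that at most $\tilde O(\eta_{j+1})\,m$ active edges have a present key.

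Initially $j=k$ and each edge is its own key, so the invariant holds because $x$ is independent. Each pass through the steps below either returns an answer or decreases $j$.

**Step 1: equalize multiplicities.** Classify the keys dyadically by the number of active edges that use them. Keep only the class with the most edges, and let $\mathcal F$ be its family of distinct keys. The multiplicities now agree within a factor of two, so at most $\tilde O(\eta_{j+1})|\mathcal F|$ members of $\mathcal F$ are present.

**Step 2: stop if the list is short.** Suppose $j<k$ and $|\mathcal F|\le M_j$. This always holds when $j=1$. Apply Lemma 4.2 to the active edges, with $\mathcal F$ as the first list, the $n$ singletons as the second, and
$$r=k-j,\qquad\tau=\varepsilon/t,\qquad\pi=t^{-j}\varepsilon^{-(r+1)}\le1 .$$
Then $\tau^2n^2=n/(\pi\tau^{r-1})=D^2$. By (4), $M_j\le D^2$ and
$$\pi^2M_j^2\,\eta_{j+1}=O\big(t^{2k}\varepsilon^{-2k}\eta_j^{22k-20(j-1)}\big)=O(D^2).$$
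Return the active edges and this network.

**Step 3: form groups.** Otherwise apply Lemma 6.2 with $\lambda=\lambda_j$. The choice of $\Delta$ depends on the size of $\mathcal F$.

- In the *large case*, $|\mathcal F|>M_j$. Take $\Delta=\lambda_j$, so that at most $M_j/2$ keys are left over.
- In the *critical case*, $j=k$ and $D^2<|\mathcal F|=m\le M_k$. Take $\Delta=\lceil t^{2/3}\rceil$, so that $O(t^{2k-1/3+1/10})=o(D^2)$ keys are left over.

In both cases at least half of $\mathcal F$ is grouped. Keep the $N$ groups of the petal size $p$ that covers the most keys. Then $|\mathcal F|/(2k)\le N\Theta_p\le|\mathcal F|$.

**Step 4: estimate.** We obtain $\zeta$-accurate estimates for $\zeta=\eta_j^3$. If $p\ge2$, Lemma 6.3 does this with $\tilde O(n/(\lambda_j\eta_j^9))=\tilde O(D)$ queries.

Suppose $p=1$, and note that $N\Delta\ge n$. Split the petal vertices into at most $2n$ copies, each lying in at most $d=\lceil N\Delta/n\rceil$ groups. Then every group satisfies
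$$\sum_{g'}|g\cap g'|\le d\Delta\le2N\Delta^2/n .$$
In the large case, Lemma 6.4 applies with $h=2\Delta$ and uses $O(D)$ queries.

In the critical case we first remove clusters. Let $H=t^{1/6}$. Suppose some group $g$ meets each of $b\ge\Delta^2$ groups $g'$ in at least $H$ copies. Remove from each such $g'$ the edges whose petal lies in $g$. This removes at least $bH$ edges. Apply Lemma 4.2 to them, with the copies in $g$ as the first list, the $b$ hearts as the second, and $\pi=1$. The cost is $\tilde O(\Delta^2+b)=\tilde O(b)$.

Repeat for as long as possible. By (4), the total cost is
$$\tilde O(m/H)=\tilde O(t^{2k-1/15})=\tilde O(D^2).$$
If at least half of the $N\Delta$ edges were removed, return them with the union of these networks.

Otherwise continue with the remaining edges, still normalizing $P_g$ by $\Delta$. Since $k\ge3$, we have $d=\Omega(D^2/n)=\Omega(t^{2-1/150})$, and so $\Delta^3\le Hd$. Every group now satisfies
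$$\sum_{g'}|g\cap g'|^2\le Hd\Delta+\Delta^4\le2Hd\Delta .$$
Lemma 6.4 applies with $h=4H$ and uses $O(t^{k-1/6}\eta_k^{-9})=O(D)$ queries.

**Step 5: shrink the keys.** Replace each key in group $g$ by its heart if $\hat P_g\ge2\eta_j$, and by its petal otherwise. We count the old keys whose replacement is present.

- At most $\eta_jN$ groups have estimation error above $\eta_j$. They contain at most $\eta_j|\mathcal F|$ keys.
- Every other group that uses petals has $P_g(x)\le3\eta_j$. These groups contribute at most $3\eta_j|\mathcal F|$.
- Every other group that uses its heart has $P_g(x)\ge\eta_j$. If its heart is present, then at least $\eta_j\Theta_p$ of its old keys are present. By Step 1, these groups contribute $\tilde O(\eta_{j+1}/\eta_j)|\mathcal F|=\tilde O(\eta_j)|\mathcal F|$.

Since multiplicities agree within a factor of two, at most $\tilde O(\eta_j)\,m$ edges receive a present key. Keep the more common of the two kinds of replacement. A constant fraction of the edges from Step 1 stay active, and their keys have a common size $j'$ with $1\le j'<j$. As $\eta_j\le\eta_{j'+1}$, the invariant is restored.

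There are at most $k$ passes. Each loses a factor $O(\log n)$ in the number of active edges, and each estimate fails with probability $n^{-\Omega(1)}$. ∎

### 6.5 Concluding the proofs of Theorem 1.1 and Corollary 1.2

Apply Proposition 6.1 repeatedly to the edges that have no network yet. After $\mathrm{polylog}(n)$ applications, at most $D^2$ edges remain, and Lemma 4.1(b) handles them. We have made $\tilde O(D)$ queries. For every independent $x$, the union of the networks has cost $\tilde O(D^2)$ with probability $1-o(1)$. Lemma 4.3 therefore gives query complexity $\tilde O(D)$, where
$$\log_nD=\frac k{k+1}-\frac1{100k(k+1)(22k)^{k-1}}\le e_k .$$
This proves Theorem 1.1. ∎

For Corollary 1.2, negate the target if necessary and write it as $g_1\vee\dots\vee g_s$, where $s=\mathrm{poly}(n)$ and each $g_i$ is a width-$k$ CNF. Theorem 1.1 and error reduction give polynomials $q_i$ of degree $\tilde O(n^{e_k})$ with $|q_i-g_i|\le1/(4s)$ everywhere. Then $\sum_iq_i-1/2$ sign-represents the target. Polynomial threshold functions of degree $d$ can be learned in the mistake-bound model in time $n^{O(d)}$ [MT94], which gives the first claim. The second follows by applying $L_1$ polynomial regression [KKMS08] with approximators of error $1/\mathrm{poly}(n)$. ∎
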